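\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\law}{law}

\title{A Second-Order Kullback--Leibler Analysis of Generative Diffusion Models with State-Dependent Noise via One-Step Entropy Production}
\author{Claude}
\date{Autonomous unpublished manuscript}

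\begin{document}
\maketitle

\begin{abstract}
We prove a second-order Kullback--Leibler (KL) bound for the Euler--Maruyama sampler of a general uniformly elliptic diffusion model. The forward drift may be nonlinear, and the forward and backward diffusion matrices may depend on the state and differ from each other. The data need only a second moment, and the learned score need only be measurable and accurate in $L^2$. With $N$ steps in dimension $n$, the discretization error is of order $n^2/N^2$ up to logarithms. Under such weak hypotheses on the data and the score, this rate was known only for Gaussian forward processes. The score error enters with the best possible constant, and early stopping can be removed when the data have finite Fisher information. These results strengthen the total error theorem of Wu and Zhang, which concerns a modified equation with additive noise and a smooth learned score. In their setting we also obtain, for the iterates themselves, an $\mathcal O(h^2)$ bound that is linear in the dimension.
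\end{abstract}

\noindent\textbf{Key words.} Diffusion models, entropy production, Euler--Maruyama scheme, multiplicative noise, Kullback--Leibler divergence, Fisher information.

\medskip
\noindent\textbf{AMS subject classifications.} 60J60, 65C30, 35Q84, 94A17.

\section{Introduction}\label{sec:intro}

A diffusion model runs two dynamics in opposite directions. A forward stochastic differential equation (SDE) with drift $b$ and diffusion matrix $A$ carries the data law $\mu_0$ through marginals $\rho_t$. A backward scheme, driven by an estimate of the score $\nabla\log\rho_t$, tries to retrace these marginals \cite{song}. Time reversal is available for nonlinear drifts and state-dependent noise \cite{anderson,hp}. The sharp error estimates are much less general, because they rely on the representation $X_t=\alpha_tX_0+\beta_t\xi$ with $\xi$ Gaussian.

Wu and Zhang \cite{wz} proposed an analysis that avoids this representation. They differentiate the relative entropy between the forward and backward marginals and call its rate of decrease the entropy production rate. Their total error theorem gives
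\begin{equation}\label{eq:wz}
\DKL(\mu_0\,\|\,\text{output})\le \text{initialization error}+C_2\,\varepsilon^2+C_1(T)\,h^2 ,
\end{equation}
where $h$ is the step size and $\varepsilon$ the $L^2$ score error. The theorem has three restrictions. First, the output in \eqref{eq:wz} is that of a modified SDE. This SDE matches the Euler--Maruyama iterates on smooth test functions, which does not control their KL error. Second, $A$ must be constant in space. Third, $C_1$ depends on uniform bounds for several derivatives of the learned score, and its dependence on the dimension is left open.

We remove all three restrictions. For the output $Y_0$ of $N$ Euler--Maruyama steps, started from $\rho'_0$ at time $T\ge1$ and stopped at time $\delta\in(0,1)$, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:intro}
\DKL(\rho_\delta\,\|\,\law Y_0)\le \DKL(\rho_T\,\|\,\rho_0')
+\Big(\varepsilon+C\sqrt M\;\frac{n\,(T+\log(1/\delta))^{3/2}}{N}\Big)^2
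\end{equation}
whenever $N\ge 2n(T+\log(1/\delta))$. Here $M=1+\sup_t\E|X_t|^2/n$, and $\varepsilon$ is the $L^2$ drift error at the grid points, normalized as in Girsanov's formula. The constant $C$ depends only on a bound for the prescribed coefficients $b$, $A$ and the sampler diffusion $A'$. The estimate has three main features.

\textbf{General forward and backward diffusions.} The drift $b$ may be nonlinear, and $A$ and $A'$ may be state dependent and unequal. With state-dependent noise, the scheme and the reverse SDE have different quadratic variations. Their path laws are then typically singular, so a direct Girsanov comparison gives no rate at all.

\textbf{No smoothness of the data or the learned score.} Neither enters $C$. For data of finite Fisher information, the rate $n^2/N^2$ holds up to logarithms against $\mu_0$ itself (Corollary \ref{cor:fisher}). If the learned score is smooth, as in \cite{wz}, the same method proves \eqref{eq:wz} for the true iterates with a discretization term linear in $n$ (Theorem \ref{thm:smooth}).

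\textbf{Optimal order and optimal score constant.} Neither the power of $N$ in \eqref{eq:intro} nor the coefficient $1$ of $\varepsilon^2$ can be improved (Section \ref{sec:examples}).

The proof reserves a fixed isotropic part of the noise of each step. We join the law produced by the rest of the step to the next exact marginal by an explicit curve. This curve solves the heat equation up to a velocity field of size $\mathcal O(h)$, so the step produces entropy $\mathcal O(h^3)$. The field involves two derivatives of the true score, and one energy inequality controls them for arbitrary data.

\subsection{Relation to existing work}

For the Ornstein--Uhlenbeck (OU) forward process, path-space arguments give KL errors of order $1/N$ \cite{chen23,benton}. Conforti, Durmus and Gentiloni Silveri \cite{conforti} obtain this order without early stopping under finite Fisher information. Li and Yan \cite{liyan} proved the total variation rate $\widetilde{\mathcal O}(n/N)$. The results closest to ours are the $\widetilde{\mathcal O}(n^2/N^2)$ KL bounds of Jain and Zhang \cite{jz} and of Jiao, Zhou and Li \cite{jzl}. Both require a Gaussian forward process and early stopping. We reach their rate without Gaussian structure, and Corollary \ref{cor:fisher} raises the order in \cite{conforti} from one to two.

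For Gaussian forward processes, better dimension dependence is known for structured data \cite{jzl,ab}, and other algorithms need fewer score evaluations \cite{ccdr,jy}. We do not improve those results. Beyond the Gaussian case, \cite{cdd} treats deterministic samplers under smoothness assumptions on the marginals, and \cite{xu} proves polynomial convergence for Riemannian diffusion models.

For the Euler scheme of an SDE with smooth drift and regular initial law, $\mathcal O(h^2)$ entropy bounds are due to Mou, Flammarion, Wainwright and Bartlett \cite{mou} for additive noise, and to Li, Wang and Wang \cite{lww} for multiplicative noise. They bound the KL divergence in the opposite direction by estimating derivatives of the numerical density. Those estimates are not available for a drift that is merely accurate in $L^2(\rho_t)$.

Several ideas below are borrowed. The marginal entropy viewpoint is that of \cite{wz,mou}. Comparison with an auxiliary chain that has the exact marginals is used in \cite{jz,jzl}, and shifting an auxiliary process is in the spirit of \cite{ac}. Differentiating a transition density at fixed increment appears in \cite{lww}. Saving a factor $n$ by integrating score derivatives in time goes back to \cite{benton,jz}, and our energy inequality is closed by a Nash-type argument. The action \eqref{eq:action} is that of Dawson and G\"artner \cite{dg}. To our knowledge, the new ingredients are the curve \eqref{eq:curve} with its identity (Theorem \ref{thm:identity}) and the variable-coefficient estimates of Proposition \ref{prop:score}.

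\section{Background}\label{sec:background}

Repeated indices are summed, and $|P|$ is the Hilbert--Schmidt norm of a tensor $P$. Splitting the indices of $P$ into two nonempty groups turns it into a matrix. We write $\|P\|$ for the largest operator norm obtained in this way; for a matrix this is the usual operator norm. The following rule is used throughout:
\begin{equation}\label{eq:rule}
\text{contracting some but not all indices of $P$ with $Q$ gives a tensor of norm}\le\|P\|\,|Q|.
\end{equation}
Taking $Q=I$ shows that $|P|\le\sqrt n\,\|P\|$. The same bound holds for the trace over two indices of a tensor of order at least three.

\subsection{Forward diffusion process}

Let $T\ge1$ and consider, in $\R^n$,
\[
\di X_t=b(X_t,t)\di t+(2A(X_t,t))^{1/2}\di W_t,\qquad X_0\sim\mu_0 .
\]
Let $\rho_t$ be the density of $X_t$, and put
\[
s=\nabla\log\rho,\qquad H=\nabla s,\qquad U=\frac{\nabla^2\rho}{\rho}=H+ss^{T},\qquad w=b-\nabla\cdot A,\qquad v=w-As .
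\]
The Fokker--Planck equation reads $\partial_t\rho+\nabla\cdot(\rho v)=0$, so $v$ is the current velocity. We write $\cD=\partial_t+v\cdot\nabla$. For a function $\psi(x,t)$ we abbreviate $\E\psi(X_t,t)$ to $\E\psi$. The Fisher information is $I(\rho_t)=\E|s|^2$.

\subsection{Backward diffusion process and its discretization}

Choose a symmetric sampler diffusion matrix $A'(x,t)$. The backward drift that reproduces the marginals is
\begin{equation}\label{eq:f}
f=-v+\rho^{-1}\nabla\cdot(\rho A')=\beta+Gs,\qquad \beta=\nabla\cdot A'-w,\quad G=A+A' .
\end{equation}
All fields are indexed by forward time. The choice $A'=A$ gives the usual reverse SDE.

Fix a grid $\delta=t_0<\dots<t_N=T$ with $\delta\ge0$ and steps $h_k=t_k-t_{k-1}$. Let $\hat f_k$ be Borel approximations of $f(\cdot,t_k)$. The sampler is
\begin{equation}\label{eq:em}
Y_N\sim\rho_0',\qquad Y_{k-1}=Y_k+h_k\hat f_k(Y_k)+\big(2h_kA'(Y_k,t_k)\big)^{1/2}\xi_k ,
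\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors. The learning error is
\begin{equation}\label{eq:eps}
\varepsilon^2=\sum_k\varepsilon_k^2,\qquad
\varepsilon_k^2=\frac{h_k}{4}\,\E\big|A'^{-1/2}(\hat f_k-f)\big|^2(X_{t_k},t_k).
\end{equation}
For $A'=A$ and $\hat f_k=\beta+2A\hat s_k$, this is the score matching error $\varepsilon_k^2=h_k\E|A^{1/2}(\hat s_k-s)|^2$.

\begin{assumption}\label{ass}
The law $\mu_0$ has a finite second moment. The coefficients $b,A,A'$ are smooth on $\R^n\times[0,T]$, and each spatial derivative of positive order of $b$ and $A$ is bounded. There is $K\ge1$ such that, for $S\in\{A,A'\}$ and $c\in\{b,\nabla\cdot A,\nabla\cdot A'\}$,
\begin{gather}
K^{-1}I\le S\le KI,\qquad \|\partial_tS\|,\ \|\nabla S\|,\ \|\nabla^2S\|\le K,\label{eq:assS}\\
\|\nabla c\|,\ \|\nabla^2c\|\le K,\qquad |c|+|\partial_tc|\le K(\sqrt n+|x|).\label{eq:assc}
\end{gather}
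\end{assumption}

Assumption \ref{ass} is in force throughout. The letter $C$ and the symbol $\lesssim$ refer to constants that depend only on $K$. We set
\[
V(x)=1+\frac{|x|^2}{n},\qquad M=\sup_{t\le T}\E V(X_t)<\infty .
\]

\begin{example}\label{ex:local}
Suppose a tensor has bounded entries and each value of each index occurs in a bounded number of nonzero entries. Then $\|P\|=\mathcal O(1)$ by Schur's test. Hence $K$ is independent of $n$ for the OU process, and also for locally interacting systems such as $b_i=-x_i+\sin x_{i+1}$, $A=A'=\operatorname{diag}(2+\cos x_i)$. In both cases $x\cdot b\le Kn-|x|^2/K$, and It\^o's formula gives $M\le C+\E|X_0|^2/n$ for all $T$.
\end{example}

\subsection{Early stopping and regularization}

One parameter covers both rough and smooth data. If $\mu_0$ has a positive $C^2$ density $\rho_0$, let
\[
J=\int V\Big(\frac{|\nabla\rho_0|^8}{\rho_0^7}+\frac{|\nabla^2\rho_0|^4}{\rho_0^3}\Big)\di x ,
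\]
and let $J=\infty$ otherwise. Define
\begin{equation}\label{eq:r}
\theta=\frac{n}{n+J^{1/4}}\in[0,1],\qquad r(t)=\min\{1,t+\theta\},\qquad L=T+\log\frac1{r(\delta)} .
\end{equation}
Whenever $L$ appears we require $\delta+\theta>0$. Thus arbitrary data are allowed if $\delta>0$, and $\delta=0$ is allowed if $J<\infty$.

Let $\phi_\eta$ be the probability density proportional to $\exp(-\sqrt{1+|x/\eta|^2})$. A superscript $\eta$ marks quantities that belong to the forward process started from $\mu_0*\phi_\eta$.

\begin{lemma}\label{lem:reg}
\textup{(i)} For fixed $\eta>0$, the density $\rho^\eta$ is smooth and positive, and $|\nabla^j\rho^\eta|/\rho^\eta$ is bounded on $\R^n\times[0,T]$ for every $j$.

\textup{(ii)} For $t>0$, the density $\rho_t$ exists and is smooth and positive. As $\eta\to0$, $\rho^\eta\to\rho$ with all spatial derivatives, locally uniformly on $\R^n\times(0,T]$. Moreover $\E V(X_t^\eta)\to\E V(X_t)$ uniformly in $t$.

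\textup{(iii)} For small $\eta$ we have $M^\eta\le2M$ and $J^\eta\le2J$.
\end{lemma}

\begin{proof}
(i) The claim holds for $\phi_\eta$, hence for $\rho_0^\eta$. In particular $\log\rho_0^\eta$ is Lipschitz. The equation is $\partial_t\rho=A:\nabla^2\rho+(\nabla\cdot A-w)\cdot\nabla\rho-(\nabla\cdot w)\rho$, and the Feynman--Kac formula gives
\[
\rho_t^\eta(x)=\E\Big[\rho_0^\eta(\mathsf X^x_t)\exp\Big(-\int_0^t\nabla\cdot w(\mathsf X^x_\sigma,t-\sigma)\di\sigma\Big)\Big].
\]
Here $\mathsf X^x$ starts at $x$ and has drift $\nabla\cdot A-w$ and diffusion matrix $A$, both taken at time $t-\sigma$. Let $\mathsf x^x$ solve the same equation without noise. The drift is Lipschitz and the noise coefficient is bounded. By Gr\"onwall's lemma, every exponential moment of $|\mathsf X_t^x-\mathsf x_t^x|$ is therefore bounded uniformly in $(x,t)$. All moments of the $x$-derivatives of $\mathsf X^x$ are also bounded uniformly \cite{kunita}. Differentiating the formula and using the Cauchy--Schwarz inequality, we find that $|\nabla^j\rho_t^\eta(x)|/\rho_0^\eta(\mathsf x_t^x)$ is bounded above. By Jensen's inequality, $\rho_t^\eta(x)/\rho_0^\eta(\mathsf x_t^x)$ is bounded below by a positive constant.

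(ii) Synchronous coupling gives $\sup_t\E|X_t^\eta-X_t|^2\to0$. The $\rho^\eta$ are nonnegative solutions of unit mass of one uniformly parabolic equation with smooth coefficients. Interior estimates \cite{lieberman} make them precompact in the stated topology, and every limit is the density of $X_t$. Positivity follows from the strong maximum principle.

(iii) The first bound follows from (ii). For the second, apply Jensen's inequality to the convex functions $(p,\rho)\mapsto|p|^j/\rho^{j-1}$, $j=4,8$, and note that $V*\phi_\eta-V$ is a constant tending to zero.
\end{proof}

We call $\rho^\eta$, with $\eta$ as in (iii), a \emph{regularized flow}. We drop the superscript when working with one, but $M,\theta,r,L$ always refer to $\mu_0$. For a regularized flow, $s$ and all its spatial derivatives are bounded, $v$ grows at most linearly, and $V\rho$ is integrable. Cutoff functions then justify the integrations by parts below. They also justify the formula $\ddt\E\psi=\E\,\cD\psi$ whenever $\psi/V$ and $\cD\psi/V$ are bounded.

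\subsection{Estimates on the score}

For $\lambda\ge n$ and $S\in\{A,A'\}$, set
\begin{gather*}
R=\lambda+|s|^2,\qquad \Theta=R^2+|U|^2,\qquad Z^S_i=S:\nabla^2s_i,\\
\Gamma=V\big(\Theta+R|H|^2+\lambda^{-1}|H|^4+|\nabla H|^2\big)+|Z^A|^2+|Z^{A'}|^2 .
\end{gather*}
Unless stated otherwise, $\lambda=n/r(t)$. Note that $|H|^2\le2\Theta$ and $|v|^2\lesssim nV+|s|^2\le VR$.

\begin{proposition}\label{prop:score}
Every regularized flow satisfies
\begin{gather}
\E[V\Theta^2]\lesssim M\lambda^4\qquad(0<t\le T),\label{eq:moment}\\
\int_\delta^Tr^2\,\E\Gamma\di t\lesssim Mn^2L,\label{eq:integrated}\\
I(\rho_t)\lesssim n+I(\mu_0)\qquad(0<t\le1).\label{eq:fisher}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: evolution of $s$ and $U$.} Let $z=(z_\alpha)$ list the entries of $(s,U)$, so that $\rho z_\alpha$ runs over the first and second derivatives of $\rho$. Differentiating $\partial_t\rho=\nabla\cdot(A\nabla\rho-w\rho)$ once and twice gives
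\begin{equation}\label{eq:z}
\rho\,\cD z_\alpha=\nabla\cdot\big(\rho(A\nabla z_\alpha+F_\alpha)\big).
\end{equation}
With $(e_i)$ the standard basis, the vectors $F_\alpha$ are
\begin{align*}
F_i&=(\partial_iA)s-\partial_iw,\\
F_{ij}&=(\partial_iA)Ue_j+(\partial_jA)Ue_i+(\partial_{ij}A)s-s_j\partial_iw-s_i\partial_jw-\partial_{ij}w .
\end{align*}
By \eqref{eq:rule},
\begin{equation}\label{eq:F}
\sum_i|F_i|^2\lesssim n+|s|^2\le R,\qquad \sum_{i,j}|F_{ij}|^2\lesssim|U|^2+n|s|^2+n\lesssim\Theta .
\end{equation}
In particular,
\[
\ddt I(\rho_t)=-2\,\E[\nabla s_i\cdot(A\nabla s_i+F_i)]\le C\big(n+I(\rho_t)\big).
\]
Convolution does not increase Fisher information, so \eqref{eq:fisher} follows.

\emph{Step 2: an energy inequality.} Let $\lambda\ge n$ be constant. Regard $\Psi=\Theta^2$ as a function of $z$, with partial derivatives $\Psi_\alpha$ and $\Psi_{\alpha\alpha'}$. Put
\[
\Phi=\E[V\Theta^2],\qquad D=\E\big[V\Theta\,(R|H|^2+|\nabla U|^2)\big].
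\]
In a direction $(\dot s,\dot U)$, the first and second derivatives of $\Theta$ are
\[
4R\,s\cdot\dot s+2\,U:\dot U\qquad\text{and}\qquad 4R|\dot s|^2+8(s\cdot\dot s)^2+2|\dot U|^2 .
\]
The Hessian form of $\Psi$ therefore lies between two positive absolute multiples of $\Theta(R|\dot s|^2+|\dot U|^2)$.

Using \eqref{eq:z} and integrating by parts, we obtain
\begin{equation}\label{eq:Phiprime}
\Phi'=-\E\big[V\Psi_{\alpha\alpha'}\nabla z_{\alpha'}\cdot(A\nabla z_\alpha+F_\alpha)\big]
-\E[\Psi_\alpha F_\alpha\cdot\nabla V]+\E\big[\Psi\,(b\cdot\nabla V+A:\nabla^2V)\big].
\end{equation}
The last term is $\E[\Psi\,v\cdot\nabla V]-\E[\nabla V\cdot A\nabla(\Psi(z))]$ after one more integration by parts, in which the terms containing $As$ cancel.

Apply ellipticity and the Cauchy--Schwarz inequality for the Hessian form to the first term of \eqref{eq:Phiprime}. By \eqref{eq:F}, this term is at most $-D/C+C\Phi$. The other two terms are at most $C\Phi$, because $|\Psi_\alpha F_\alpha|\lesssim\Theta^2$, $|\nabla V|\le V$ and $b\cdot\nabla V+A:\nabla^2V\le CV$. Hence
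\begin{equation}\label{eq:energy}
\Phi'+D/C\le C\Phi .
\end{equation}
Since $\Theta$ increases with $\lambda$, \eqref{eq:energy} also holds almost everywhere when $\lambda\ge n$ is a nonincreasing Lipschitz function of time.

\emph{Step 3: proof of \eqref{eq:moment}.} Take $\lambda=n$. From $\rho s=\nabla\rho$ and $|\operatorname{tr}H|\le\sqrt n|H|$ we get
\[
\E[V|s|^{10}]=-\E\big[\nabla\cdot(V|s|^8s)\big]\le9\sqrt n\,\E[V|s|^8|H|]+\E[V|s|^9].
\]
As $\E[V|s|^6|H|^2]\le D$, Young's inequality gives $\E[V|s|^{10}]\lesssim nD+M$. Similarly, from $\rho U_{ij}=\partial_j(\rho s_i)$,
\begin{align*}
\E[V|U|^5]&=-\E\big[s_i\,\partial_j(V|U|^3U_{ij})\big]
\le4\sqrt n\,\E\big[V|s||U|^3|\nabla U|\big]+\E[V|s||U|^4]\\
&\le4nD+\E\big[V(|s|^2+|s|)|U|^4\big].
\end{align*}
Now use $(|s|^2+|s|)|U|^4\le\frac12|U|^5+C(1+|s|^{10})$. It follows that $\E[V\Theta^{5/2}]\lesssim nD+Mn^5$, and H\"older's inequality gives
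\[
\Phi^{5/4}\lesssim M^{1/4}(nD+Mn^5).
\]

Let $\chi=1+\Phi/(Mn^4)$. Then $\chi^{5/4}\lesssim1+D/(Mn^4)$, so \eqref{eq:energy} yields $\chi'\le-\chi^{5/4}/C+C\chi$. The function $y=\chi^{-1/4}$ therefore satisfies $y'\ge1/C-Cy$. Also $y(0)\ge\theta/C$, because $\Phi(0)\lesssim Mn^4+J$. Integrating gives $y(t)\ge r(t)/C$, that is, $\Phi\lesssim M(n/r)^4$. Replacing $\lambda=n$ by $\lambda=n/r$ turns $\Theta$ into at most $2\Theta+2(n/r)^2$. This proves \eqref{eq:moment}.

\emph{Step 4: the traces $Z^S$.} A pointwise bound would lose a factor $n$ here, so we integrate by parts. Write $Z=Z^S$, so that $Z_i=S_{jl}\partial_jH_{li}$. Let $o=\nabla\cdot S+Ss$, which satisfies $|o|^2\lesssim R$. Integration by parts in $x_j$ and then in $x_p$ gives
\begin{align*}
\E|Z|^2={}&-\E\big[H_{li}\,(o_lZ_i+S_{jl}\,\partial_jS_{pq}\,\partial_pH_{qi})\big]\\
&+\E\big[\partial_jH_{qi}\,\big(o_qS_{jl}H_{li}+S_{pq}\,\partial_p(S_{jl}H_{li})\big)\big].
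\end{align*}
By \eqref{eq:rule}, the right side is at most $C\,\E[R^{1/2}|H|(|Z|+|\nabla H|)+|\nabla H|^2]$. Hence
\[
\E|Z^S|^2\lesssim\E\big[R|H|^2+|\nabla H|^2\big].
\]

\emph{Step 5: proof of \eqref{eq:integrated}.} Take $\lambda=n/r$. We have $|\nabla H|^2\lesssim|\nabla U|^2+R|H|^2$, $\Theta\ge\lambda^2$ and $\lambda^{-1}|H|^4\le2\lambda^{-2}\Theta R|H|^2$. With Step 4, these bounds give
\[
\E\Gamma\lesssim\lambda^{-2}(\Phi+D)=r^2n^{-2}(\Phi+D).
\]
Multiply \eqref{eq:energy} by $r^4$, integrate, and use \eqref{eq:moment}:
\[
\int_\delta^Tr^4(\Phi+D)\di t\lesssim r(\delta)^4\Phi(\delta)+\int_\delta^T(r^4+r^3r')\Phi\di t\lesssim Mn^4L .
\]
The last two displays prove \eqref{eq:integrated}.
\end{proof}

\begin{remark}\label{rem:limit}
By Fatou's lemma, the original flow satisfies \eqref{eq:fisher} and $I(\rho_t)\lesssim Mn/r(t)$. For $t>0$, \eqref{eq:moment} bounds the eighth moment of $s^\eta$ uniformly in $\eta$. With Lemma \ref{lem:reg}(ii), this gives $I(\rho_t^\eta)\to I(\rho_t)$. Generalized dominated convergence then shows that $\int|m-f^\eta|^2\rho_t^\eta\to\int|m-f|^2\rho_t$ for every field $m$ of linear growth. Both convergences are bounded on compact subsets of $(0,T]$.
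\end{remark}

\section{Entropy production of one Euler--Maruyama step}\label{sec:step}

\subsection{From the scheme to a perturbed heat equation}

Fix a step $[t_-,t_+]$ of length $h\le1$, and put
\[
\tau=t-t_-,\qquad a=\frac1{2K},\qquad B=A'-aI\ge aI .
\]
A \emph{reference drift} $m(x,t)$ is either the exact drift $f$ or a fixed $C^{2,1}$ field satisfying \eqref{eq:assc}. Let $g(x,\xi,t)$ be the density in $\xi$ of $\cN\big(\tau m(x,t),2\tau B(x,t)\big)$. Define
\begin{equation}\label{eq:curve}
\nu_t=\law(X_t+\xi),\qquad\text{where $(X_t,\xi)$ has density }\rho_t(x)\,g(x,\xi,t).
\end{equation}
Convolving $\nu_{t_+}$ with $\cN(0,2ahI)$ gives the result of one Euler--Maruyama step with drift $m$ started from $\rho_{t_+}$. At the other end, $\nu_{t_-}=\rho_{t_-}$.

The curve is weakly continuous. For $t>t_-$ this follows from Scheff\'e's lemma. At $t_-$ it follows from $\tau^2\E|m|^2\lesssim\tau Mn$, which is a consequence of Remark \ref{rem:limit}.

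If the curve solved the heat equation in reverse time, the step would be exact. We measure the failure by the action
\begin{equation}\label{eq:action}
\cA=\sup_{\varphi\in C_c^\infty(\R^n\times(t_-,t_+))}\int_{t_-}^{t_+}\!\!\int\big(\partial_t\varphi-a\Delta\varphi-a|\nabla\varphi|^2\big)\di\nu_t\di t .
\end{equation}

The next proof uses two published results.
\begin{itemize}
\item \emph{Superposition} \cite[Theorem 2.5]{trevisan}. Let a weakly continuous curve of probability measures solve $\partial_\sigma\mu=a\Delta\mu-\nabla\cdot(u\mu)$ on $[0,h]$ in the sense of distributions, with $\iint|u|\di\mu_\sigma\di\sigma<\infty$. Then it is the curve of marginals of a weak solution of $\di y=u\di\sigma+\sqrt{2a}\di W$.
\item \emph{F\"ollmer's entropy bound} \cite[Proposition 1]{lehec}. If $\alpha$ is progressively measurable, the relative entropy of the law of $\sqrt{2a}\,W+\int_0^\cdot\alpha$ with respect to that of $\sqrt{2a}\,W$ is at most $\frac1{4a}\E\int_0^h|\alpha|^2\di\sigma$.
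\end{itemize}

\begin{proposition}\label{prop:step}
Let $\Pi(x,\cdot)=\cN\big(x+h\hat f(x),2hA'(x,t_+)\big)$ with $\hat f$ Borel. Let $\varepsilon_*^2=\frac h4\E|A'^{-1/2}(\hat f-m)|^2$, evaluated at time $t_+$. For every probability measure $\rho'$,
\[
\DKL(\rho_{t_-}\,\|\,\rho'\Pi)\le\DKL(\rho_{t_+}\,\|\,\rho')+\big(\varepsilon_*+\sqrt{\cA}\big)^2 .
\]
\end{proposition}

\begin{proof}
Assume the right side is finite. Rescaling $\varphi$ in \eqref{eq:action} shows that
\[
\Big|\iint(\partial_t\varphi-a\Delta\varphi)\di\nu_t\di t\Big|\le2\sqrt{a\cA}\,\Big(\iint|\nabla\varphi|^2\di\nu_t\di t\Big)^{1/2}.
\]
By the Riesz theorem, the integral on the left equals $\iint u\cdot\nabla\varphi\di\nu_t\di t$ for a field $u$ with $\iint|u|^2\di\nu_t\di t\le4a\cA$. Superposition gives a process $(y_\sigma)_{\sigma\le h}$ with
\[
\di y_\sigma=u_\sigma\di\sigma+\sqrt{2a}\di W_\sigma,\qquad u_\sigma=u(y_\sigma,t_+-\sigma),\qquad y_\sigma\sim\nu_{t_+-\sigma}.
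\]
Adjoin a pair $(X,\xi)$, distributed as in \eqref{eq:curve} at time $t_+$, such that $X+\xi=y_0$. Take it conditionally independent of the path given $y_0$. Then $W$ remains a Brownian motion conditionally on $(X,\xi)$.

Evaluate all fields at $(X,t_+)$, and set
\[
\zeta=A'^{-1}(\hat f-m),\qquad \tilde y_\sigma=y_\sigma+(h-\sigma)a\zeta .
\]
The process $\tilde y$ has drift $u_\sigma-a\zeta$ and ends at $\tilde y_h=y_h\sim\rho_{t_-}$. Given $X$, it starts from $\cN(X+hm+ha\zeta,2hB)$.

Compare $(X,\tilde y)$ with the following construction. Draw $X'\sim\rho'$, then draw $y_0'\sim\cN(X'+h\hat f,2hB)$ with the fields evaluated at $X'$, and let $y'_\sigma=y_0'+\sqrt{2a}\,W'_\sigma$. Its endpoint has law $\rho'\Pi$. When $X=X'$, the means of the two starting points differ by $h(A'-aI)\zeta=hB\zeta$.

Data processing, the chain rule and F\"ollmer's bound now give
\begin{align*}
\DKL(\rho_{t_-}\|\rho'\Pi)-\DKL(\rho_{t_+}\|\rho')
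&\le\frac h4\E[\zeta\cdot B\zeta]+\frac1{4a}\E\int_0^h|u_\sigma-a\zeta|^2\di\sigma\\
&\le\varepsilon_*^2-\frac12\E\int_0^hu_\sigma\cdot\zeta\di\sigma+\cA .
\end{align*}
Since $\frac{ah}4\E|\zeta|^2\le\varepsilon_*^2$, the middle term is at most $2\varepsilon_*\sqrt{\cA}$.
\end{proof}

\subsection{The velocity defect}

Define
\begin{gather}
P_{ij}=\cD B_{ij}-A'_{jp}\partial_pm_i,\qquad Q_{ijl}=A'_{ip}\partial_pB_{jl},\notag\\
\Xi_i=\cD m_i-\frac{\partial_j(\rho gP_{ij})}{\rho g}-\frac{\partial_{jl}(\rho gQ_{ijl})}{\rho g}.\label{eq:Xi}
\end{gather}
All derivatives of $g$ here act on $x$ with $\xi$ held fixed. Unlike derivatives in $\xi$, they produce no negative powers of $\tau$.

\begin{theorem}[Velocity defect]\label{thm:identity}
For a regularized flow, $t\in(t_-,t_+)$ and $\varphi\in C_c^\infty(\R^n)$,
\begin{equation}\label{eq:identity}
\ddt\int\varphi\di\nu_t+a\int\Delta\varphi\di\nu_t=\E\big[(m-f+\tau\Xi)\cdot\nabla\varphi(X_t+\xi)\big].
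\end{equation}
Consequently, the action of the original flow satisfies
\begin{equation}\label{eq:actionbound}
\cA\le\frac1{4a}\sup_{t_*\in(t_-,t_+)}\ \liminf_{\eta\to0}\int_{t_*}^{t_+}\E^\eta\big|m^\eta-f^\eta+\tau\Xi^\eta\big|^2\di t .
\end{equation}
Here $m^\eta=f^\eta$ if $m$ is the exact drift, and $m^\eta=m$ if $m$ is a fixed field.
\end{theorem}

\begin{proof}
Let $\langle\varphi\rangle(x,t)=\int\varphi(x+\xi)g\di\xi$. Differentiating a Gaussian expectation in its mean and covariance gives
\begin{align}
\partial_t\langle\varphi\rangle&=(m+\tau\partial_tm)\cdot\langle\nabla\varphi\rangle+(B+\tau\partial_tB):\langle\nabla^2\varphi\rangle,\notag\\
\partial_p\langle\varphi\rangle&=\langle\partial_p\varphi\rangle+\tau\,\partial_pm\cdot\langle\nabla\varphi\rangle+\tau\,\partial_pB:\langle\nabla^2\varphi\rangle.\label{eq:dp}
\end{align}
Therefore
\[
\ddt\int\varphi\di\nu_t=\E\,\cD\langle\varphi\rangle
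=\E\big[(m+v+\tau\cD m)\cdot\langle\nabla\varphi\rangle+(B+\tau\cD B):\langle\nabla^2\varphi\rangle\big].
\]
By \eqref{eq:f}, $m+v=(m-f)+\rho^{-1}\nabla\cdot(\rho A')$. Integrate the second part by parts and apply \eqref{eq:dp} to $\partial_i\varphi$:
\[
\int\partial_p(\rho A'_{ip})\langle\partial_i\varphi\rangle\di x
=-\E\big[A':\langle\nabla^2\varphi\rangle+\tau A'_{ip}\partial_pm_j\langle\partial_{ij}\varphi\rangle+\tau Q_{ijl}\langle\partial_{ijl}\varphi\rangle\big].
\]
Since $B-A'=-aI$, the left side of \eqref{eq:identity} equals
\[
\iint\big[(m-f+\tau\cD m)_i\,\partial_i\varphi+\tau P_{ij}\,\partial_{ij}\varphi-\tau Q_{ijl}\,\partial_{ijl}\varphi\big]\rho g\di x\di\xi ,
\]
with the derivatives of $\varphi$ evaluated at $x+\xi$. For fixed $\xi$, integrate by parts in $x$, once in the second term and twice in the third. This gives \eqref{eq:identity}. Lemma \ref{lem:Xi} below, whose proof does not use the present theorem, provides the integrability needed for Fubini's theorem.

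Now fix a test function in \eqref{eq:action}. It vanishes for $t\le t_*$, for some $t_*>t_-$. By \eqref{eq:identity} and Young's inequality, the integral in \eqref{eq:action} for $\nu^\eta$ is at most
\[
\frac1{4a}\int_{t_*}^{t_+}\E^\eta|m^\eta-f^\eta+\tau\Xi^\eta|^2\di t .
\]
By Lemma \ref{lem:reg}(ii) and Scheff\'e's lemma, $\nu_t^\eta\to\nu_t$ in total variation for every $t>t_-$. Letting $\eta\to0$ proves \eqref{eq:actionbound}.
\end{proof}

\section{Error analysis of the numerical scheme}\label{sec:error}

It remains to estimate $\Xi$ and to sum over the steps. The choice $m=f$ gives the main theorem. The choice $m=0$ handles a last step to rough data, and $m=\hat f$ handles a smooth learned drift.

\subsection{Discretization error of the Euler--Maruyama scheme}

\begin{lemma}\label{lem:gauss}
Let $\gamma=n+\tau|\nabla m|^2$. At every $(x,t)$ with $\tau>0$,
\[
\int\frac{|\nabla_xg|^2}{g}\di\xi\lesssim\gamma,\qquad \int\frac{|\nabla_x^2g|^2}{g}\di\xi\lesssim\gamma^2+\tau|\nabla^2m|^2 .
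\]
\end{lemma}

\begin{proof}
The covariance of $g$ is at least $2a\tau I$. For a tensor $E$ of order $j$, orthogonality of the Hermite polynomials therefore gives
\begin{equation}\label{eq:hermite}
\int\frac{(E\cdot\nabla_\xi^jg)^2}{g}\di\xi\le j!\,(2a\tau)^{-j}|E|^2 .
\end{equation}
With $\mathcal L_p=-\partial_pm\cdot\nabla_\xi+\partial_pB:\nabla_\xi^2$, we have
\[
\partial_pg=\tau\mathcal L_pg,\qquad
\partial_{pq}g=\tau\big(-\partial_{pq}m\cdot\nabla_\xi+\partial_{pq}B:\nabla_\xi^2\big)g+\tau^2\mathcal L_p\mathcal L_qg .
\]
Put $\gamma_p=\tau|\partial_pm|^2+|\partial_pB|^2$. For each $p$ and $q$, \eqref{eq:hermite} yields
\[
\int\frac{(\partial_pg)^2}{g}\di\xi\lesssim\gamma_p,\qquad
\int\frac{(\partial_{pq}g)^2}{g}\di\xi\lesssim\tau|\partial_{pq}m|^2+|\partial_{pq}B|^2+\gamma_p\gamma_q .
\]
Sum over $p,q$ and use $|\nabla B|^2+|\nabla^2B|^2\lesssim n$.
\end{proof}

\begin{lemma}\label{lem:Xi}
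For a regularized flow and $0<\tau\le1$,
\begin{equation}\label{eq:Xigeneral}
\int|\Xi|^2g\di\xi\lesssim|\cD m|^2+|A':\nabla^2m|^2+\tau|\nabla^2m|^2+V\Theta+(VR+|\nabla m|^2)(R+\tau|\nabla m|^2).
\end{equation}
If $m=f$ and $\tau\le1/\lambda$, then $\int|\Xi|^2g\di\xi\lesssim\Gamma$.
\end{lemma}

\begin{proof}
All tensor bounds below follow from \eqref{eq:rule}. First,
\[
|\nabla v|^2\lesssim R+|H|^2\lesssim\Theta,\qquad |\cD S|^2+|\cD c|^2\lesssim VR
\]
for $S$ and $c$ as in Assumption \ref{ass}. By Lemma \ref{lem:gauss},
\begin{equation}\label{eq:rhog}
\begin{aligned}
\int\Big|\frac{\nabla_x(\rho g)}{\rho g}\Big|^2g\di\xi&\lesssim R+\tau|\nabla m|^2,\\
\int\Big|\frac{\nabla_x^2(\rho g)}{\rho g}\Big|^2g\di\xi&\lesssim\Theta+(R+\tau|\nabla m|^2)^2+\tau|\nabla^2m|^2 .
\end{aligned}
\end{equation}

For the second term of \eqref{eq:Xi}, we have $|P|^2\lesssim VR+|\nabla m|^2$ and
\[
\partial_jP_{ij}=\cD(\nabla\cdot A')_i+\partial_jv_p\,\partial_pA'_{ij}-(\nabla\cdot A')\cdot\nabla m_i-A':\nabla^2m_i .
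\]
Hence $|\nabla\cdot P|^2\lesssim V\Theta+n|\nabla m|^2+|A':\nabla^2m|^2$.

For the third term, contracting $Q_{ijl}$ with a matrix $E_{jl}$ gives a vector of norm at most $K^2|E|$. Moreover,
\begin{align*}
\partial_jQ_{ijl}&=\partial_jA'_{ip}\,\partial_pA'_{jl}+A'_{ip}\,\partial_p(\nabla\cdot A')_l,\\
\partial_{jl}Q_{ijl}&=\partial_{jl}A'_{ip}\,\partial_pA'_{jl}+2\,\partial_jA'_{ip}\,\partial_p(\nabla\cdot A')_j+A'_{ip}\,\partial_{pj}(\nabla\cdot A')_j ,
\end{align*}
and both tensors have squared norm at most $Cn$. Expand \eqref{eq:Xi} by the product rule and insert these bounds and \eqref{eq:rhog}. Since $\tau\le1$, this gives \eqref{eq:Xigeneral}.

Now let $m=f=\beta+Gs$. Then
\[
|\nabla f|^2\lesssim R+|H|^2,\qquad|\nabla^2f|^2\lesssim R+|H|^2+|\nabla H|^2 .
\]
Next,
\[
A':\nabla^2f_i=A':\nabla^2\beta_i+(A':\nabla^2G_{ij})s_j+2A'_{pq}\,\partial_pG_{ij}\,H_{qj}+G_{ij}Z_j^{A'},
\]
so $|A':\nabla^2f|^2\lesssim n+n|s|^2+|H|^2+|Z^{A'}|^2\lesssim\Theta+|Z^{A'}|^2$. By \eqref{eq:z},
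\[
\cD s_i=Z_i^A+(\nabla\cdot A+As)\cdot\nabla s_i+\partial_iA:U+s\cdot\partial_i(\nabla\cdot A-w)-\partial_i\nabla\cdot w ,
\]
so $|\cD s|^2\lesssim|Z^A|^2+R|H|^2+\Theta$. Because $\cD f=\cD\beta+(\cD G)s+G\,\cD s$, it follows that $|\cD f|^2\lesssim\Gamma$. Finally, for $\tau\le1/\lambda$ the last term of \eqref{eq:Xigeneral} is at most
\[
CV(R+|H|^2)(R+\lambda^{-1}|H|^2)\lesssim\Gamma.\qedhere
\]
\end{proof}

\subsection{Total error of the sampler}

\begin{theorem}[Total error of the Euler--Maruyama iterates]\label{thm:main}
Let Assumption \ref{ass} hold. Let $\theta,r,L$ be as in \eqref{eq:r}, with $\delta+\theta>0$. Suppose that $h_k\le\kappa\,r(t_{k-1})$ for all $k$, where $\kappa\le1/n$. Then, for every initial law $\rho_0'$ and all Borel drifts $\hat f_k$, the sampler \eqref{eq:em} satisfies
\begin{equation}\label{eq:main}
\DKL(\rho_\delta\,\|\,\law Y_0)\le\DKL(\rho_T\,\|\,\rho_0')+\big(\varepsilon+Cn\kappa\sqrt{ML}\,\big)^2 ,
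\end{equation}
where $C$ depends only on $K$. In particular:
\begin{enumerate}
\item[\textup{(a)}] If $N\ge2nL$ and the grid divides $\int_\delta^T\di t/r$ into equal parts, the last term is at most $\big(\varepsilon+C\sqrt M\,nL^{3/2}/N\big)^2$.
\item[\textup{(b)}] If $\theta>0$, $\delta=0$ and the grid is uniform with step $h\le\theta/n$, the last term is at most $\big(\varepsilon+Cnh\sqrt{ML}/\theta\big)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $m=f$ on each step, and let $\cA_k$ be the action on $[t_{k-1},t_k]$. On this interval $\tau\le\kappa r(t)\le1/\lambda$. By \eqref{eq:actionbound}, Lemma \ref{lem:Xi} and \eqref{eq:integrated},
\begin{equation}\label{eq:sumaction}
\sum_{k=1}^N\cA_k\lesssim\kappa^2\liminf_{\eta\to0}\int_\delta^Tr^2\,\E^\eta\Gamma^\eta\di t\lesssim Mn^2\kappa^2L .
\end{equation}
Apply Proposition \ref{prop:step} with $\rho'=\law Y_k$ for $k=N,\dots,1$. In step $k$ we have $\varepsilon_*=\varepsilon_k$. By Minkowski's inequality, the total increase of relative entropy is at most
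\[
\sum_k\big(\varepsilon_k+\sqrt{\cA_k}\big)^2\le\Big(\varepsilon+\big(\textstyle\sum_k\cA_k\big)^{1/2}\Big)^2 .
\]
This proves \eqref{eq:main}.

For (a), note that $\int_\delta^T\di t/r\le L$, so each part has size at most $L/N\le1/2$. Since $(\log r)'\le1/r$, we get $r(t_k)\le e^{1/2}r(t_{k-1})$. Therefore $h_k\le(L/N)\,r(t_k)\le(2L/N)\,r(t_{k-1})$, and we may take $\kappa=2L/N$. For (b), take $\kappa=h/\theta$.
\end{proof}

\begin{remark}
The initialization term in \eqref{eq:main} is the one that \cite{wz} bounds by a logarithmic Sobolev inequality. Any mixing estimate for the forward process can be inserted there. The theorem also covers a separately learned velocity $\hat v$ and score $\hat s$, through $\hat f=-\hat v+\nabla\cdot A'+A'\hat s$.
\end{remark}

\subsection{Removal of early stopping}

Let $0<\delta<1$. Append to \eqref{eq:em} one step $k=0$, of length $h_0=\delta$, from time $\delta$ to time $0$. Call its output $Y_{-1}$, and include $\varepsilon_0^2$ in \eqref{eq:eps}.

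\begin{corollary}\label{cor:fisher}
Under the hypotheses of Theorem \ref{thm:main},
\[
\DKL(\mu_0\,\|\,\law Y_{-1})\le\DKL(\rho_T\,\|\,\rho_0')+\big(\varepsilon+C\sqrt{\mathcal E}\big)^2,
\]
where
\[
\mathcal E=Mn^2(\kappa^2L+\delta)+\delta I(\rho_\delta)+\int_0^\delta I(\rho_t)\di t .
\]
Suppose in addition that $I(\mu_0)<\infty$. Set $1/\delta=N^2(1+I(\mu_0)/n^2)$, assume $N\ge2n(T+\log(1/\delta))$, and use the grid of Theorem \ref{thm:main}\textup{(a)}. Then
\[
\mathcal E\lesssim\frac{Mn^2}{N^2}\Big(T+\log N+\log\big(1+I(\mu_0)/n^2\big)\Big)^3 .
\]
\end{corollary}

\begin{proof}
On the added step take $m=0$. Since $\E|f|^2\lesssim Mn+I(\rho_t)$, the triangle inequality gives
\[
\varepsilon_*\le\varepsilon_0+C\sqrt{\delta\,(Mn+I(\rho_\delta))}.
\]
On this step $\tau=t\le r(t)$. By \eqref{eq:Xigeneral} and \eqref{eq:moment}, regularized flows satisfy
\[
\tau^2\E|\Xi|^2\lesssim r^2\,\E[V\Theta]\le r^2\lambda^{-2}\E[V\Theta^2]\lesssim Mn^2 .
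\]
Hence \eqref{eq:actionbound} and Remark \ref{rem:limit} give $\cA_0\lesssim Mn^2\delta+\int_0^\delta I(\rho_t)\di t$. Combine this with \eqref{eq:sumaction} and sum as in the proof of Theorem \ref{thm:main}.

If $I(\mu_0)<\infty$, then \eqref{eq:fisher} bounds the terms of $\mathcal E$ other than $Mn^2\kappa^2L$ by $C\delta(Mn^2+I(\mu_0))\lesssim Mn^2/N^2$. Finally, $\kappa=2L/N$ and $L\le T+\log(1/\delta)$.
\end{proof}

\subsection{Smooth learned scores}

We return to the setting of \cite{wz}: additive sampler noise, a smooth learned drift and a finite Fisher integral. Here neither a graded grid nor a step size restriction depending on $n$ is needed.

\begin{theorem}\label{thm:smooth}
Let Assumption \ref{ass} hold with $A'$ independent of $x$. Let $\hat f_k=\hat f(\cdot,t_k)$, where $\hat f$ is a $C^{2,1}$ field satisfying \eqref{eq:assc}. For any grid on $[0,T]$ with steps at most $h\le1$,
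\[
\DKL(\mu_0\,\|\,\law Y_0)\le\DKL(\rho_T\,\|\,\rho_0')+K\int_0^T\E|\hat f-f|^2\di t+Ch^2\Big(nMT+\int_0^TI(\rho_t)\di t\Big).
\]
\end{theorem}

\begin{proof}
Take $m=\hat f$, so that $\varepsilon_*=0$ in every step. Now $Q=0$, $\|P\|\lesssim1$ and
\[
\Xi=\cD\hat f+A':\nabla^2\hat f-P(s+\nabla_x\log g).
\]
We have $|\cD\hat f|^2\lesssim nV+|s|^2$, $|A':\nabla^2\hat f|^2\lesssim n$ and $\gamma\lesssim n$. Lemma \ref{lem:gauss} then gives $\int|\Xi|^2g\di\xi\lesssim nV+|s|^2$. By \eqref{eq:actionbound}, Remark \ref{rem:limit} and $1/(2a)=K$,
\[
\cA_k\le\int_{t_{k-1}}^{t_k}\Big(K\,\E|\hat f-f|^2+Ch^2\big(nM+I(\rho_t)\big)\Big)\di t .
\]
Summing Proposition \ref{prop:step} over $k$ finishes the proof.
\end{proof}

\section{Exactly solvable examples}\label{sec:examples}

Two Gaussian computations show which parts of Theorem \ref{thm:main} are optimal. The first is an analogue for \eqref{eq:em} of the lower bound in \cite{jzl}.

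\begin{example}[The order $N^{-2}$]
Let $b=-x$, $A=A'=I$ and $\mu_0=\rho_0'=\cN(0,I)$. Use the exact drift $f=-x$ on any grid on $[0,T]$ with $h_k\le1/2$. Then $Y_k\sim\cN(0,(1+d_k)I)$, where $d_N=0$ and $d_{k-1}=(1-h_k)^2d_k+h_k^2$. Since $(1-h_k)^2\ge e^{-4h_k}$, the Cauchy--Schwarz inequality gives
\[
d_0\ge e^{-4}\sum_{k:\,t_{k-1}<1}h_k^2\ge\frac{e^{-4}}{N}.
\]
Therefore
\[
\DKL(\mu_0\,\|\,\law Y_0)=\frac n2\Big(\log(1+d_0)-\frac{d_0}{1+d_0}\Big)\ge\frac n{16}\min\{d_0,1\}^2\ge\frac{e^{-8}\,n}{16N^2}.
\]
\end{example}

\begin{example}[The coefficient of $\varepsilon^2$]
Let $n=1$, $b=0$, $A=A'=1$, $\mu_0=\cN(0,1)$ and $\rho_0'=\rho_T$. Then $f=-2x/(1+2t)$. Take $\hat f=f+1/(1+2t)$. The output is Gaussian. As the mesh tends to zero, its variance tends to $1$ and its mean tends to
\[
\bar m=\int_0^T\frac{\di t}{(1+2t)^2}=\frac{T}{1+2T}.
\]
The KL error tends to $\bar m^2/2$, while $\varepsilon^2\to\bar m/4$. Their ratio is $2T/(1+2T)$, which tends to $1$ as $T\to\infty$. So $\varepsilon$ in \eqref{eq:main} cannot be replaced by $c_0\varepsilon$ for any constant $c_0<1$.
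\end{example}

\section{Conclusions}\label{sec:conclusion}

Second-order KL convergence of the Euler--Maruyama sampler does not require a Gaussian forward process, additive noise or a smooth learned score. Uniform ellipticity and regular prescribed coefficients are enough. The entropy produced in one step is bounded by the action of an explicit curve, and the smoothing of the forward equation controls that action for all data with a second moment.

\subsection{Outlook}

\emph{Dimension.} For rough data our upper bound is of order $n^2/N^2$ up to logarithms, while the lower bound of Section \ref{sec:examples} is $n/N^2$. We do not claim that the power of $n$ is optimal. For densely coupled nonlinear coefficients, $K$ itself may grow with $n$.

\emph{Moments.} The discretization term is linear in $M$. For the Gaussian schemes of \cite{jz,jzl}, the second moment affects the number of steps only logarithmically. A similar gain here may require integrating the known part of the drift more accurately.

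\emph{Degenerate noise.} Ellipticity of $A'$ supplies the reserved noise in Proposition \ref{prop:step}, and ellipticity of $A$ supplies the dissipation in \eqref{eq:energy}. Deterministic samplers and kinetic forward processes are therefore not covered.

\end{document}
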